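# Why Multi-Token Prediction Wins When There Is No Shortcut to Bypass

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-token prediction (MTP) teaches Transformers to plan where next-token prediction (NTP) fails. The usual explanation is that teacher forcing offers NTP a shortcut. Yet the advantage also appears on binary trees, where that shortcut does not exist. We prove separations between the two objectives that need neither a shortcut nor a particular NTP architecture. Our lower bounds cover noisy gradient training of any network, of any size, that predicts from the graph, the goal and the current node, and that embeds edge sources exchangeably.

On a task in which every demonstrated move is a real choice, NTP needs exponentially many steps, while one step of two-token prediction trains a looped attention model. The same gap separates lookahead $k$ from lookahead $k+1$ for every $k$. When whole routes are demonstrated, NTP can only learn backward from the goal at a bounded speed. On wide binary forests of depth $L$, at a suitable noise level, the best NTP learner takes exactly $L-1$ steps and MTP takes one. For networks that see the whole prefix, we show that an unconditional bound of this kind is impossible, and we prove a conditional one that also covers sequential MTP.

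## 1 Introduction

Planning requires a model to choose its next move in view of a distant goal, and the training objective can decide whether this ability is learned. Bachmann and Nagarajan (2024) showed that NTP fails to find paths in star graphs. They traced the failure to the *Clever Hans cheat*: every move after the first is forced, so a teacher-forced model fits those moves without planning. MTP (Gloeckle et al., 2024) trains parallel heads on several future tokens and can repair this failure.

Huang et al. (2026) asked whether MTP does anything beyond disabling the cheat. They introduced a binary tree task with no forced moves and found that NTP now learns, but MTP still does better. They also found that two heads suffice on paths longer than the lookahead. Their theory treats a ten-token star in which the second head predicts the goal itself, and its negative result concerns the NTP gradient at initialization in one model. It therefore explains neither observation. It also leaves open whether a better architecture would close the gap.

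In this work, we show that the gap survives both the removal of the cheat and the choice of architecture. A node plays two roles: it is the target of one edge and the source of the next. Planning requires matching these roles at every level, and we call each such match a *junction*. Following one edge needs no junction, because the teacher turns each output into the next input. NTP therefore learns about junctions only through the goal, and that signal passes through all the remaining junctions at once. A second parallel head crosses exactly one junction, however far away the goal is.

This gives the following step counts at inverse-polynomial gradient noise.

| Task of depth $L$ | Best NTP learner | Two parallel heads |
|---|---|---|
| Distant goal, no forced move demonstrated | $2^{\Omega(L)}$ | $1$ |
| Complete binary tree | $\Theta(L)$ | $\le 2$ |
| Wide binary forest | exactly $L-1$ | $1$ |
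| Star with $d\ge3$ arms, illegal moves masked | $(d-1)^{\Omega(L)}$ | $\le2$ |

The first three rows concern networks that see the current node but not earlier ones, as in the theory of Huang et al. The last row allows the whole prefix and any number of sequential heads.

**Technical novelty.** Known hardness proofs for multi-hop tasks treat a single hard label. The teacher-forced loss also contains easy labels, and these do leak information. We bound how fast the leak spreads by comparing training with a reference run that knows only a growing set of levels near the goal. The resulting bound on the number of steps is attained exactly.

## 2 Related Work

**Understanding of MTP.** The closest work is Huang et al. (2026). We take from it the binary tree question, the reverse reasoning circuit, and the idea of a shallow head with a decoupled gradient. Zhong et al. (2025, 2026) analyze the structure that MTP gradients encode, and Teoh (2026) splits the MTP gradient into a self-distillation term and a residual. Hu et al. (2025) show that the star task is at least as hard as full parity once the cheat has been perfected. Trainin et al. (2026) measure rapidly growing sample costs for NTP on stars. R. Wang et al. (2026) find empirically that two-hop supervision can train a looped model for long chains. To our knowledge, no earlier result proves an exponential separation of NTP from MTP that is independent of the architecture or that holds without forced moves.

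**Theories of gradient-trained Transformers.** Z. Wang et al. (2025) prove a statistical query lower bound for compositions of hidden and in-context permutations. They also learn such compositions with large gradient steps on easy-to-hard data. Our Lemma 2 extends their correlation formula to branching graphs, and the fully masked case of Theorem 4 is a noisy-gradient counterpart of their bound. Comparing training with an uninformed run is due to Abbe and Sandon (2020). Using symmetry to obtain hardness of one fixed task follows Abbe and Boix-Adserà (2022) and Abbe et al. (2024). Ma and Sojoudi (2026) prove that search can be learned from explicit search traces, which our demonstrations do not contain. Our planner resembles a value iteration network (Tamar et al., 2016).

## 3 Preliminaries

**Notation.** We write $e_v$ for a standard basis vector and $J$ for an all-ones matrix. In dimension $n$, we write $\Pi=I-J/n$.

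**Planning tasks.** A graph has levels $0,\dots,L$, where $L\ge2$. Level $i$ has $n_i$ nodes, with $n_i\ge2$ for $i\ge1$. Layer $i$ is a uniformly random simple bipartite graph from level $i-1$ to level $i$, with out-degree $b_i$ and in-degree $c_i=n_{i-1}b_i/n_i$. The layers are independent. Let $P_i$ be the adjacency matrix of layer $i$ divided by $b_i$. Put $N=\max_i n_i$ and $B=\prod_i b_i$.

Draw $v_0$ uniformly, draw $v_i\sim P_i[v_{i-1},:]$, and set the goal $g=v_L$. The *prompt* contains $g$ and all the edges, in random order and tagged with their layers. The *demonstration* is $v_0,\dots,v_H$, where $H\le L$.

The graph is a forest if every $c_i=1$. The star has $n_0=1$ and $b=(d,1,\dots,1)$. The complete binary tree has $n_i=2^i$ and $b_i=2$.

With *private names*, each level has its own alphabet. With *shared names*, $n_1=\dots=n_L=d$ and these levels use one alphabet. Junction $i$ is level $i$, for $1\le i\le L-1$.

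**Training objectives.** A *Markov* network sees the prompt, the position $t$ and the current node $v_t$. This loses no predictive information, because the route is a Markov chain given the prompt. The $k$-MTP loss is the average of the terms

$$-\log p_{\theta,j}(v_{t+j}\mid \text{prompt},t,v_t),\qquad 1\le j\le k,\quad 0\le t\le H-j.$$

NTP is the case $k=1$. Only the first head is used at inference.

**Noisy gradient training.** At step $s=1,\dots,T$, the optimizer receives

$$G_s=\operatorname*{avg}_{\text{terms }\ell}\ \mathbb E\big[\operatorname{clip}\nabla\ell(\theta_{s-1})\big]+\mathcal N(0,\tau^2I),$$

where clip projects onto the Euclidean unit ball. It computes $\theta_s$ from $\theta_0,G_1,\dots,G_s$. A fixed schedule may freeze some parameters, and these are then left out of the gradient.

We write $\mathrm{acc}$ for the probability that the trained model outputs $v_1$ as its first move on a fresh instance. Guessing a legal move gives $1/b_1$.

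**Architectures.** A name is in the *source role* when it is the source of an edge or is fed to the network as a node of the route. It is in the *target role* when it is the target of an edge, the goal, or a prediction. A *renaming* $\sigma=(\sigma_1,\dots,\sigma_{L-1})$ permutes the names of each junction in the source role only. With shared names, all the $\sigma_i$ are equal.

**Definition 1 (Symmetric learner).** A learner is *symmetric* if for every renaming $\sigma$ there is a permutation $R_\sigma$ of the parameter coordinates such that:

1. $p_{R_\sigma\theta}(\cdot\mid\sigma x)=p_\theta(\cdot\mid x)$ for every input $x$;
2. $R_\sigma\theta_0$ has the same law as $\theta_0$;
3. the update rule and the freezing schedule commute with $R_\sigma$.

For example, let source-role names enter through their own embedding table with i.i.d. rows, and train with gradient descent, momentum or AdamW. The rest of the network is arbitrary, including its depth, width, causal mask and positional encoding. The task itself has no hidden parameter.

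## 4 Next-Token Prediction Is Slow with or without a Cheat

All proofs are deferred to Appendices A and B.

**Distant Goal: No Forced Move, yet NTP Needs Exponential Time.** We first let the demonstration stop well before the goal.

**Theorem 1 (Exponential Lower Bound).** *Use shared names and let $1\le m\le L-H-1$. Every symmetric Markov learner trained with NTP for $T$ steps satisfies*

$$\mathrm{acc}\le\frac1{b_1}+\Big(1+\frac{\sqrt T}{2\tau}\Big)\sqrt{\frac{2(d+1)\,m!}{(d-1)^m}}.$$

The bound does not depend on the number of parameters or on the step sizes. For $m\le d-1$ we have $m!/(d-1)^m\le2^{1-m}$. Three cases are of particular interest.

- *Star.* Take $d=L$ and $H=3$. A constant advantage over guessing requires $T/\tau^2=\Omega(2^L/L)$.
- *No forced move in the demonstration.* Take all $n_i=d=L$ and fix $H\ge2$. Let $b_i=2$ for $i\le H$ and $b_i=1$ afterward. The same bound holds.
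- *No forced move anywhere.* Take all $n_i=d$, all $b_i=2$, $L=\lfloor\frac12\log_2d\rfloor$ and $H=\lceil L/2\rceil$. A constant advantage requires $T/\tau^2\ge d^{\Omega(\log d)}$.

In the last two cases the route is unique with probability $1-o(1)$ (Lemma 2), so matching the demonstration is the right test. In all three cases, one step of 2-MTP at inverse-polynomial noise solves the task (Theorem 5).

**More Heads: Each One Can Matter Exponentially.** Consider $w$ independent instances that use the same shared alphabet, with edges and goals tagged by agent. Interleave their demonstrations as

$$v_0^1,\dots,v_0^w,\ v_1^1,\dots,v_1^w,\ \dots,\ v_H^1,\dots,v_H^w.$$

The first $w$ tokens are given. The network sees the prompts, the position and the last $w$ tokens, which are the agents' current nodes. Head $j$ predicts the token $j$ places ahead. Accuracy refers to the first move of the first agent.

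**Theorem 2 (Strict Lookahead Hierarchy).** *Let $k\le w$ and $1\le m\le L-H-1$. Every symmetric learner of this form trained with $k$-MTP satisfies*

$$\mathrm{acc}\le\frac1{b_1}+\Big(1+\frac{\sqrt T}{2\tau}\Big)\sqrt{\frac{2(d+1)^w\,m!}{(d-1)^m}}.$$

With $w+1$ heads, one step suffices in each of the three cases above (Theorem 5). So for every $k$ there is a task on which adding head $k+1$ reduces the cost from exponentially many steps to one.

**Binary Tree: NTP Learns, but One Level at a Time.** When the whole route is demonstrated, its last moves are easy and form a curriculum. The next theorem limits how fast any learner can climb it.

**Theorem 3 (Speed Limit).** *Use private names and $H=L$. Let $m\ge1$ be an integer with $mT\le L-2$, and put $n=\min\{n_i: L-1-mT\le i\le L-1\}$. Every symmetric Markov learner trained with NTP for $T$ steps satisfies*

$$\mathrm{acc}\le\frac1{b_1}+\frac{\sqrt N}{n-1}+\frac{\sqrt{NT}}{2\tau\,(n-1)^{m+1}}.$$

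**Corollary 1 (Optimal Step Counts).** *Use private names and $H=L$, and consider symmetric Markov learners that reach accuracy $1-o(1)$.*

1. *On the complete binary tree, with $L\to\infty$ and $\tau=N^{-C}$ for a fixed $C\ge2$, the optimal number of NTP steps is $\Theta(L)$. Two steps of 2-MTP suffice.*
2. *On a forest of $n_0\to\infty$ binary trees of fixed depth $L$, with $\tau=n_0^{-5/4}$, the optimal number of NTP steps is exactly $L-1$. After $L-2$ steps, every NTP learner still has $\mathrm{acc}\le\frac12+o(1)$. One step of 2-MTP suffices.*

This agrees qualitatively with the experiments of Huang et al.: branching lets NTP learn, and MTP remains faster.

**Star Graph: The Cheat Halts NTP, and Sequential Heads Do Not Help.** On a star, the curriculum consists of forced moves, so it disappears once they are fitted. Let $F_s$ be the contribution to the mean of $G_s$ from all the terms other than the first move.

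**Theorem 4 (Fitting the Cheat Stops Learning).** *Take the star with $d$ arms, private names and $H=L$. Fix integers $0\le R\le T$ and $m\ge1$ with $mR\le L-2$, and put $\Delta^2=\sum_{s>R}\mathbb E\|F_s\|^2$. Every symmetric Markov learner trained with NTP satisfies*

$$\mathrm{acc}\le\frac1d+\frac{\Delta}{2\tau}+\frac{\sqrt{dR}}{2\tau(d-1)^{m+1}}+\Big(1+\frac{\sqrt T}{2\tau}\Big)\frac{\sqrt d}{(d-1)^{L-1-mR}}.$$

*For $R=0$, the bound also holds for networks that see the whole prefix. In that case it holds for sequential MTP with any number of heads, where the head that predicts $v_{t+j}$ is given $v_0,\dots,v_{t+j-1}$.*

Sequential heads of this kind are used in DeepSeek-V3 (Liu et al., 2024). If each head is restricted to legal moves, then $\Delta=0$, and a constant advantage requires $T/\tau^2=\Omega((d-1)^{2L-2}/d)$.

## 5 Mechanisms of Planning under MTP: Crossing One Junction

### 5.1 Problem Setup and Model

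We use a looped attention model whose tokens are edges. It has one trainable key-query matrix for each alphabet that occurs at a junction. Let $W_i$ be the matrix used at junction $i$, and let $S_i$ be its row-wise softmax.

An edge of layer $i$ with target $h$ attends to the edges of layer $i+1$. It gives logit $W_i[h,a]$ to those with source $a$. All sources have the same out-degree, so source $a$ receives total attention $S_i[h,a]$.

Each edge carries a scalar value. In the last layer, this value indicates whether the edge's target is $g$. Repeated attention propagates the values backward:

$$r_L=e_g,\qquad r_i=S_iP_{i+1}r_{i+1}.$$

At position $t$ and current node $u$, the two heads output

$$f_1(v)\propto P_{t+1}[u,v]\,r_{t+1}[v],\qquad f_2=(P_{t+1}S_{t+1}P_{t+2})[u,:].$$

The value maps and the lookup of the edges leaving $u$ are fixed. With $w$ agents, heads $1,\dots,w$ apply $f_1$ to the relevant agent, and head $w+1$ applies $f_2$.

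We initialize $W_i=0$ and update $\theta_s=\theta_{s-1}-\eta G_s$. This learner is symmetric, with $R_\sigma$ permuting the columns of each $W_i$. All the lower bounds of Section 4 therefore apply to it.

### 5.2 One Step Builds the Reverse Reasoning Circuit

If every $S_i=I$, then $r_i[v]>0$ exactly when $v$ can reach the goal. Define

$$\alpha_i=\frac{n_i-b_i}{b_i(n_i-1)},\qquad \alpha_i'=\frac{n_i-c_{i+1}}{c_{i+1}(n_i-1)}.$$

Both are positive unless a layer adjacent to junction $i$ is a complete bipartite graph.

Fix $\varepsilon,\delta\in(0,1)$. We say that training *succeeds* if the following holds with probability at least $1-\delta$. For every graph, start and reachable goal, sampling from $f_1$ produces a full route to the goal with probability at least $1-\varepsilon$.

**Theorem 5 (Upper Bounds).** *With $\lambda$ as specified below, suppose that*

$$\tau\le\frac{\lambda}{8\sqrt{2\log(2LN^2/\delta)}},\qquad \eta\ge\frac2\lambda\log\frac{16BN^2L^2}{\varepsilon\lambda}.$$

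*(a) Suppose that each trainable matrix is used at some junction $i\le H-1$ with $\alpha_i\alpha_i'\ge\kappa>0$. Then one step of 2-MTP on all parameters succeeds, with $\lambda=\kappa/(2HN)$. With $w$ agents, one step of $(w+1)$-MTP succeeds for each agent, with $\lambda=\kappa/((w+1)HN)$.*

*For (b) and (c), take a forest with private names and $H=L$, and put $\lambda=1/(4LN\max_ib_i)$.*

*(b) If $n_0=1$, two steps of 2-MTP succeed: one on $W_2,\dots,W_{L-1}$ and then one on $W_1$.*

*(c) If every $b_i\ge2$, then $L-1$ steps of NTP succeed, where step $s$ updates $W_{L-s}$.*

The second head never looks at the goal. It only learns which nodes can be reached in two moves, and this is enough to reveal the junction. The first head then reuses the junctions to plan, even beyond the demonstrated horizon. The large step is needed only for speed.

**Proposition 1 (Any Step Size).** *Under the junction hypothesis of Theorem 5(a), run exact, unclipped gradient descent on the 2-MTP loss with any fixed $\eta>0$. After every step, greedy decoding solves every instance. Moreover, $S_i\to I$ for all $i$.*

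**Remark 1 (Finite batches).** Suppose that each step uses $M$ fresh demonstrations. Then every lower bound above increases by at most $\sqrt{T/M}/(2\tau)$. Theorem 5(a) holds with $2\delta$ in place of $\delta$ once $M\ge128\lambda^{-2}\log(2LN^2/\delta)$.

### 5.3 Why the Hypotheses Are Needed

Neither structural hypothesis of Theorem 1 can be dropped. Without symmetry, a network can hard-wire $S_i=I$ and plan with no training.

Without the context restriction, a network can imitate MTP. Take the star with shared names and $H\ge3$. Let the network output $f_1$ at positions $0$ and $1$. At each position $t\ge2$, let it ignore $v_t$ and output $f_2$ evaluated at $v_{t-1}$. This network is symmetric, and its NTP loss contains the second-head term of junction $2$. The proof of Theorem 5(a) shows that it learns in one step.

A lower bound for all full-context networks must therefore exclude networks that decline to cheat. The quantity $\Delta$ in Theorem 4 does this.

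## 6 Conclusion

For networks that act on the current state, the advantage of MTP does not depend on the Clever Hans cheat. Teacher forcing hides how consecutive moves fit together, so NTP must recover this from the goal. That takes exponential time when the goal is never near. On branching trees with full demonstrations, it takes a number of steps linear in the depth. One additional parallel head exposes the missing link directly.

**Limitations and future work.** The lower bounds assume noisy gradients, clipping of each loss term, layered graphs, and separate embeddings for the two roles of a node. They give no information for the two-arm star, and they are conditional for full-context networks. The upper bounds train only the key-query matrices of a structured model. Extending the results to standard Transformers with one embedding table for both roles would require arguments specific to that architecture.

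## A Technical Preliminaries

### A.1 Renaming and Correlations

**Lemma 1.** *A symmetric learner has the same accuracy when it is trained and tested on $\sigma$-renamed data, for every $\sigma$.*

*Proof.* By Definition 1, $\nabla\ell(R_\sigma\theta;\sigma x)=R_\sigma\nabla\ell(\theta;x)$. Clipping commutes with $R_\sigma$, and the laws of the noise and of $\theta_0$ are invariant under it. By induction, the renamed run has the law of $(R_\sigma\theta_s)_s$. It therefore makes the same predictions. ∎

From now on we draw $\sigma$ uniformly. Let $\Sigma_i$ be the permutation matrix with $\Sigma_i[v,\sigma_i(v)]=1$, and let $\sigma_0$ be the identity. The learner sees layer $i$ as $A_i=\Sigma_{i-1}^\top P_i$. For every $\sigma$, the sequence $A=(A_i)$ has the same law as $(P_i)$.

After averaging over the edge order, the clipped NTP gradient at position $t$ is a function of

$$z_t=(A,g,u,y),\qquad u=\sigma_t(v_t),\quad y=v_{t+1},$$

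and has norm at most one. Let $\mu_t^\sigma$ be the law of $z_t$. Let $\nu_t$ be its law when $g$ is replaced by an independent uniform node of level $L$.

Each layer maps the uniform distribution to the uniform distribution. So, given $A$, the node $u$ is uniform and $y\sim A_{t+1}[u,:]$. Hence $\nu_t$ does not depend on $\sigma$. Under $\nu_t$, the variables $A,y,g$ are independent, and $y$ and $g$ are uniform.

Put $\bar A_i=A_i-J/n_i$, which has zero row and column sums. For $t\le L-2$, the conditional law of $g$ is $(P_{t+2}\cdots P_L)[y,:]$. Therefore

$$\frac{d\mu_t^\sigma}{d\nu_t}=1+h_t^\sigma,\qquad h_t^\sigma=n_L\,M_\sigma[y,g],\qquad M_\sigma=\Sigma_{t+1}\bar A_{t+2}\cdots\Sigma_{L-1}\bar A_L.\tag{1}$$

For $t=L-1$ we have $g=y$. In all cases, $\mu_t^\sigma$ depends only on $\sigma_{t+1},\dots,\sigma_{L-1}$.

For a permutation $\pi$ of $n$ points, let $\psi(\pi)=(\mathrm{fix}(\pi)-1)/(n-1)$, where $\mathrm{fix}$ counts fixed points. Note that $|\psi|\le1$.

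**Lemma 2.** *For $t\le L-2$, there is a constant $C_t\in[0,n_{t+1}]$ such that*

$$\langle h_t^\sigma,h_t^{\sigma'}\rangle_{\nu_t}=C_t\prod_{i=t+1}^{L-1}\psi(\sigma_i^{-1}\sigma_i').$$

*Moreover, if all $n_i=d$, the route from $v_0$ to $g$ is unique with probability at least $1-(B-1)/d$.*

*Proof.* Fix $i\ge2$ and an $n_i\times n_i$ matrix $X$. The law of $\bar A_i$ is invariant under column permutations. So in $\mathbb E[\bar A_iX\bar A_i^\top]$ we may replace $X$ by its average under conjugation by permutations. That average has the form $aI+a'J$, with $a=\operatorname{tr}(\Pi X)/(n_i-1)$, and $\bar A_iJ=0$. Row invariance and zero column sums make $\mathbb E[\bar A_i\bar A_i^\top]$ a multiple of $\Pi$. Hence

$$\mathbb E[\bar A_iX\bar A_i^\top]=\omega_i\frac{\operatorname{tr}(\Pi X)}{n_i-1}\Pi,\qquad 
\omega_i=\frac{\|\bar A_i\|_F^2}{n_{i-1}-1}=\frac{n_{i-1}}{n_i}\cdot\frac{n_{i-1}/c_i-1}{n_{i-1}-1}\le\frac{n_{i-1}}{n_i}.\tag{2}$$

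By (1), the inner product equals $(n_L/n_{t+1})\,\mathbb E\operatorname{tr}(M_\sigma M_{\sigma'}^\top)$. Apply (2) for $i=L,L-1,\dots,t+2$ in turn, using

$$\operatorname{tr}(\Sigma_i\Pi\Sigma_i'^\top)=(n_i-1)\,\psi(\sigma_i^{-1}\sigma_i').$$

This gives the formula, with $C_t=(n_{t+1}-1)(n_L/n_{t+1})\prod_{i\ge t+2}\omega_i\le n_{t+1}-1$.

If all $n_i=d$, then (2) also holds for $i=1$, and $\omega_i\le1/b_i$. The expected number of routes from $v_0$ to $g$ is

$$\frac Bd\,\mathbb E\|P_1\cdots P_L\|_F^2=\frac Bd\Big(1+(d-1)\prod_i\omega_i\Big)\le1+\frac{B-1}d.$$

There is always at least one route, so Markov's inequality gives the claim. ∎

**Lemma 3.** *Let $(h^\sigma)_{\sigma\in\Omega}$ be a finite family in $L^2(\nu)$. Let $K$ be the operator with kernel $\langle h^\sigma,h^{\sigma'}\rangle$ with respect to the uniform measure on $\Omega$. Every vector-valued $\phi$ with $\|\phi\|\le1$ satisfies*

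$$\mathbb E_\sigma\big\|\mathbb E_\nu[\phi\,h^\sigma]\big\|^2\le\|K\|.$$

*In particular, use private names, let $t\le L-2$, and let $\mathcal I\subseteq\{t+1,\dots,L-1\}$. If $(\sigma_i)_{i\in\mathcal I}$ is uniform and the other $\sigma_i$ are fixed, then*

$$\mathbb E_\sigma\big\|\mathbb E_{\mu_t^\sigma}\phi-\mathbb E_{\nu_t}\phi\big\|^2\le N\prod_{i\in\mathcal I}(n_i-1)^{-2}.\tag{3}$$

*Proof.* The map $U:f\mapsto(\langle f,h^\sigma\rangle)_\sigma$ satisfies $UU^*=K$. Apply $\|Uf\|^2\le\|K\|\|f\|^2$ to each coordinate of $\phi$ and sum.

For (3), recall that $\mathrm{fix}-1$ is an irreducible character of the symmetric group on $n$ points, of degree $n-1$. Schur orthogonality gives $\psi*\psi=\psi/(n-1)^2$ under the uniform measure. So the symmetric operator with kernel $\psi(\sigma^{-1}\sigma')$ has norm $(n-1)^{-2}$. By Lemma 2, $K$ is $C_t$ times a tensor product of such operators. ∎

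### A.2 Comparison with a Reference Run

A *reference run* is the same learner, except that at each step certain prescribed terms are averaged under $\nu$ instead of $\mu^\sigma$. The *test function* is the probability that the trained model outputs $y$ at position $0$.

**Lemma 4.** *Suppose that, in the reference run, the clipped gradient $\phi$ of every term replaced at step $s$ satisfies $\mathbb E\|\mathbb E_{\mu^\sigma}\phi-\mathbb E_\nu\phi\|^2\le\Gamma_s$. Suppose that the test function satisfies the same bound with $\Gamma_*$. Then*

$$\mathrm{acc}\le\frac1{b_1}+\sqrt{\Gamma_*}+\frac1{2\tau}\Big(\sum_s\Gamma_s\Big)^{1/2}.$$

*Proof.* Compare the laws of $(\sigma,\theta_0,G_1,\dots,G_T)$ in the two runs. Given the same past, both laws of $G_s$ are Gaussian with covariance $\tau^2I$. By convexity, the squared distance between their means has expectation at most $\Gamma_s$ in the reference run. The chain rule gives

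$$\mathrm{KL}(\text{reference}\,\|\,\text{true})\le\sum_s\frac{\Gamma_s}{2\tau^2}.$$

By Pinsker's inequality, the total variation distance is at most the last term of the claim.

Under $\nu_0$, the label is uniform over the $b_1$ legal moves given the input. So the test function has mean at most $1/b_1$ under $\nu_0$. In the reference run, replacing $\nu_0$ by $\mu_0^\sigma$ adds at most $\sqrt{\Gamma_*}$ in expectation. Lemma 1 completes the proof. ∎

### A.3 Gradient Structure of the Two Heads

In this subsection the names are not permuted. We treat $W_1,\dots,W_{L-1}$ as separate variables. With shared names, their gradients are added.

Fix a junction $j$. Define the following probability vectors on level $j$:

- $p$ is uniform on the children of $v_{j-1}$;
- $p'$ is uniform on the parents of $v_{j+1}$;
- $q$ is $P_{j+1}r_{j+1}$ normalized to sum to one;
- $o$ is uniform on the whole level.

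**Lemma 5.** *Suppose that $W_1=\dots=W_j=0$. Only the terms at position $j-1$ can have nonzero gradient in $W_j$, and*

$$\nabla_{W_j}\log f_2(v_{j+1})=p(p'-o)^\top,\qquad \nabla_{W_j}\log f_1(v_j)=(e_{v_j}-p)(q-o)^\top.$$

*Both matrices have Frobenius norm at most one. Moreover,*

$$\mathbb E[p(p'-o)^\top]=\frac{\alpha_j\alpha_j'}{n_j}\Pi,\qquad \mathbb E[(e_{v_j}-p)(p'-o)^\top]=\frac{(1-\alpha_j)\alpha_j'}{n_j}\Pi.\tag{4}$$

*Proof.* The second head involves $W_j$ only at position $j-1$. The first head does not involve $W_j$ at positions $t\ge j$. For $t<j-1$, the matrix $S_{t+1}$ is uniform. Then $r_{t+1}$ is a constant vector for every $W_j$, and it cancels from $f_1$.

For a nonzero vector $x\ge0$, the vector $S_jx$ is constant at $W_j=0$, and there

$$\frac{\partial\log (S_jx)[h]}{\partial W_j[h,a]}=\frac{x[a]}{\|x\|_1}-\frac1{n_j}.$$

Now $f_2(v_{j+1})=p^\top S_jx$ with $x=P_{j+1}e_{v_{j+1}}$. Also $f_1(v_j)=p[v_j]\,(S_jx)[v_j]/(p^\top S_jx)$ with $x=P_{j+1}r_{j+1}$. Both gradient formulas follow, and each factor in them has norm at most one.

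Given $v_j$, the vectors $p$ and $p'$ are independent. We have $p[v_j]=1/b_j$, and the other coordinates of $p$ are exchangeable. Hence $\mathbb E[p-o\mid v_j]=\alpha_j(e_{v_j}-o)$. Likewise, $\mathbb E[p'-o\mid v_j]=\alpha_j'(e_{v_j}-o)$. Since $v_j$ is uniform, $e_{v_j}-o$ has mean zero and covariance $\Pi/n_j$. This proves (4). ∎

## B Complete Proof of Theorems

### B.1 Lower Bounds

*Proof of Theorems 1 and 2.* Theorem 1 is the case $w=1$. At any position, the visible tokens are the agents' current nodes, at levels $t_1,\dots,t_w\le H$. The next $w$ tokens contain at most one move of each agent. So every term of $k$-MTP with $k\le w$ is a function of $(z^1_{t_1},\dots,z^w_{t_w})$. The same holds for the test function.

These tuples are independent given $\sigma$. Their density with respect to $\nu=\bigotimes_a\nu_{t_a}$ is $1+h^\sigma$, where $h^\sigma=\prod_a(1+h^\sigma_{t_a})-1$. Each $h_{t_a}^\sigma$ has mean zero and involves at least $L-1-H\ge m$ junctions. Writing $\psi=\psi(\sigma^{-1}\sigma')$, Lemma 2 gives

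$$|\langle h^\sigma,h^{\sigma'}\rangle|=\Big|\prod_a\big(1+\langle h_{t_a}^\sigma,h_{t_a}^{\sigma'}\rangle\big)-1\Big|\le(1+d|\psi|^m)^w-1\le(d+1)^w|\psi|^m.$$

The last step uses convexity of $x\mapsto(1+dx)^w-1$ on $[0,1]$.

By Burnside's lemma, $\mathbb E\,\mathrm{fix}^m$ is the number of orbits of the symmetric group on $[d]^m$. This is at most the number of partitions of an $m$-element set, and hence at most $m!$. Since $|\mathrm{fix}-1|^m\le1+\mathrm{fix}^m$, we get $\mathbb E|\psi|^m\le2\,m!/(d-1)^m$. The norm of a symmetric kernel is at most its largest absolute row average, so

$$\|K\|\le\Gamma:=\frac{2(d+1)^w\,m!}{(d-1)^m}.$$

In the reference run, replace every term at every step. Its parameters are then independent of $\sigma$. By Lemma 3, we may take $\Gamma_s=\Gamma_*=\Gamma$ in Lemma 4. ∎

*Proof of Theorem 3.* Put $j_s=L-ms$. At step $s$ of the reference run, keep the terms at positions with $t+1\ge j_s$ and replace the others. The laws of the kept terms depend only on $(\sigma_i)_{i\ge j_s}$. By induction, $(\sigma_i)_{i<j_s}$ remains uniform given $\theta_s$ and $(\sigma_i)_{i\ge j_s}$.

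A term replaced at step $s$ has $t+1\le j_s-1$. It therefore involves all $m+1$ junctions of

$$\mathcal I_s=\{j_s-1,\dots,j_{s-1}-1\}.$$

Condition on $\theta_{s-1}$ and on the permutations outside $\mathcal I_s$. The clipped gradient is then a fixed function, and the permutations in $\mathcal I_s$ are uniform. So (3) gives $\Gamma_s=N(n-1)^{-2(m+1)}$.

For the test function, apply (3) to the single junction $j_T-1\ge1$. This gives $\Gamma_*=N(n-1)^{-2}$. Lemma 4 completes the proof. ∎

*Proof of Theorem 4.* Consider a second learner that drops all the terms except the first move after step $R$. It is also symmetric. By the Gaussian chain rule, the KL divergence of the original run from this one is $\Delta^2/(2\tau^2)$. Their accuracies therefore differ by at most $\Delta/(2\tau)$.

For the second learner, use the reference run of Theorem 3 during steps $s\le R$. Here $N=n=d$, so $\Gamma_s=d(d-1)^{-2(m+1)}$. After step $R$, replace the one remaining term. The permutations $\sigma_1,\dots,\sigma_{L-1-mR}$ then stay uniform given the parameters and the other permutations. By (3), we may take

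$$\Gamma_s=\Gamma_*=d\,(d-1)^{-2(L-1-mR)}\qquad(s>R).$$

Apply Lemma 4 and $\sqrt{a+b}\le\sqrt a+\sqrt b$.

When $R=0$, the second learner only ever uses the term that predicts $v_1$ from the prompt and $v_0$. The inputs of the other terms play no role. This gives the statement for full prefixes and sequential heads. ∎

### B.2 Upper Bounds

*Proof of Theorem 5.* Put $\xi=\varepsilon\lambda/(16BNL^2)$. Call $W_i$ *aligned* if $S_i[h,h]\ge1-\xi$ for all $h$.

**Alignment implies success.** Let $r_i^*=P_{i+1}\cdots P_Le_g$. Its entries are zero at nodes that cannot reach $g$, and at least $1/B$ elsewhere. If $W_i$ is aligned, then $S_i$ moves any vector in $[0,1]^{n_i}$ by at most $\xi$ in the maximum norm. So if $W_i,\dots,W_{L-1}$ are aligned, then

$$\|r_i-r_i^*\|_\infty\le L\xi.\tag{5}$$

Suppose that all the matrices are aligned and that the current node can reach $g$. The unnormalized mass of $f_1$ is at least $1/B-L\xi$. At most $L\xi$ of it lies on moves that lose the goal. Each move therefore fails with probability at most $2BL\xi$, and the route fails with probability at most $2BL^2\xi\le\varepsilon$.

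**One update aligns a matrix.** In each of (a), (b) and (c), every parameter is updated once, and there are at most $LN^2$ parameters. By the Gaussian tail bound, with probability at least $1-\delta$ all the noise entries have size at most $\lambda/8$. We work on this event.

Suppose that $W=0$ and that its negative mean gradient is within $\lambda/8$ of $\lambda'\Pi$ entrywise, for some $\lambda'\ge\lambda$. After the update, each diagonal entry exceeds the other entries of its row by at least $\eta\lambda/2$. Hence $1-S[h,h]\le Ne^{-\eta\lambda/2}\le\xi$, and $W$ is aligned. It remains to verify this condition on the gradient. By Lemma 5, clipping is inactive in every step below.

**Part (a).** At zero initialization, $q=o$ for $j<L-1$ and $q=p'$ for $j=L-1$. By (4), every term contributes a nonnegative multiple of $\Pi$ to the negative mean gradient. The second-head term of a junction $i\le H-1$ has weight at least $1/(2H)$ in the loss. Each matrix therefore receives $\lambda'\Pi$ with $\lambda'\ge\kappa/(2HN)$.

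With $w$ agents, the loss has at most $(w+1)wH$ terms, and $w$ of them are $f_2$ terms at junction $i$. Their total weight is at least $1/((w+1)H)$, and the same argument applies.

**Part (c).** At the step that updates $W_j$, we have $W_1=\dots=W_j=0$. By induction, the later matrices are aligned. In a forest, $p'=e_{v_j}$, $\alpha_j'=1$ and $r_j^*=(n_j/n_L)e_{v_j}$. By (5),

$$\|q-p'\|_1\le\frac{2\|P_{j+1}r_{j+1}-r_j^*\|_1}{\|r_j^*\|_1}\le2NL\xi\le\lambda/8.$$

By Lemma 5, the negative mean gradient is within $\lambda/8$ of $(1-\alpha_j)\Pi/(Ln_j)$ entrywise. Since $\alpha_j\le1/b_j\le1/2$, the coefficient of $\Pi$ is at least $\lambda$.

**Part (b).** For $i\ge2$ we have $n_i\ge2b_i$, so $\alpha_i\alpha_i'\ge1/(2b_i)$. The computation in (a) shows that the first step aligns $W_2,\dots,W_{L-1}$.

In the second step, $\alpha_1=0$, so the second head contributes zero in expectation. The first-head term has weight at least $1/(2L)$. The computation in (c) then gives a coefficient of at least $1/(2LN)\ge\lambda$, which aligns $W_1$. ∎

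*Proof of Corollary 1.* For the binary tree, take $m=\lceil2C+1\rceil$ and $T\le(L/3-1)/m$ in Theorem 3. Then $n\ge N^{2/3}$, so $n-1\ge N^{0.6}$ for large $L$. The advantage over guessing is at most $N^{-0.1}+\sqrt{L/N}=o(1)$. The upper bounds are Theorem 5(b) and (c), with $\varepsilon=\delta=1/N$.

For the forest, $N=2^Ln_0$ and $n\ge2n_0$. Theorem 3 with $m=1$ bounds the advantage by $O(n_0^{-1/4})$ for every $T\le L-2$. All junctions have $\alpha_i\alpha_i'\ge1/3$. So Theorem 5(a) and (c) apply with $\lambda=\Theta(1/n_0)$ and $\varepsilon=\delta=1/N$. Their noise condition holds for large $n_0$. ∎

*Proof of Proposition 1.* The data law is invariant when an alphabet is permuted in both roles at once, and softmax gradients have zero row sums. So each matrix keeps the form $W_i=\gamma_i\Pi$. Then $S_i=\rho_iI+(1-\rho_i)J/n_i$, where $\rho_i$ increases from $0$ to $1$ as $\gamma_i$ goes from $0$ to $\infty$. By induction,

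$$r_i=\bar\rho_i\,r_i^*+(1-\bar\rho_i)\mathbf 1/n_L,\qquad \bar\rho_i=\prod_{j\ge i}\rho_j.$$

Each head therefore outputs a mixture of two laws. One is the true conditional law of its label given the variables that the head uses, and the other does not depend on the parameters. The weight of the true law is nondecreasing in every $\rho_j\ge0$. Cross-entropy is convex in this weight and is minimized at weight one. So the expectation of every term is nonincreasing in every $\gamma_j\ge0$, and no $\gamma_j$ ever decreases.

Consider a junction with $\alpha_i\alpha_i'>0$. By (4), its second-head loss is not constant in $\rho_i$. It is an expectation of negative logarithms of affine functions, so it is strictly convex. Its derivative is therefore negative on $[0,1)$. Hence every $\gamma_i$ is positive after one step and cannot converge to a finite limit. Finally, when all $\bar\rho_i>0$, greedy decoding chooses a child that maximizes $r^*$, and that child can reach the goal. ∎

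*Proof of Remark 1.* The sampling error of a batch gradient has second moment at most $1/M$. By convexity of KL, each step adds at most $1/(2M\tau^2)$ to the divergence of the batch run from the population run. Pinsker's inequality gives the first claim.

For the second claim, Hoeffding's inequality bounds every entry of the sampling error by $\lambda/8$ with probability at least $1-\delta$. Part (a) of the proof of Theorem 5 leaves this slack unused. ∎
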